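# On the Discrepancy of Discrete Diffusion with Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-ball momentum gives a quadratic speedup to diffusive load balancing when load is divisible, but its interaction with the rounding errors of indivisible tokens is poorly understood. Consider a graph with $n$ nodes, maximum degree $d$ and spectral gap $\delta$, and let the initial discrepancy be $K$. For arbitrary rounding, the best general guarantee has been that of Rabani, Sinclair and Wanka (1998): discrepancy $O(d\log n/\delta)$ after $O(\log(Kn)/\delta)$ rounds without momentum. We first show that no such guarantee holds with the classical constant momentum. Its discrepancy can be $n^{\Omega(1)}$ on bounded-degree expanders, and repairing this by switching the momentum off once forfeits the speedup. We then show that early momentum with a gradual decay reaches discrepancy $O(d\log n/\sqrt\delta)$ in $O(\log(Kn)/\sqrt\delta)$ rounds, on every graph and for every rounding. The discrepancy is optimal in the worst case, as is the number of rounds when $K$ is a large fixed power of $n$. For randomized rounding, the same schedule attains a discrepancy bound that does not depend on $\delta$.

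**Keywords:** load balancing, local divergence, heavy-ball momentum, early momentum, rounding errors

## 1 Introduction

Diffusion is a basic method for spreading work over a network. In each round, every edge carries an amount of load proportional to the difference between its endpoints (Cybenko, 1989). This first-order scheme (FOS) is gradient descent on the Laplacian quadratic form. Muthukrishnan et al. (1998) added heavy-ball momentum and obtained the second-order scheme (SOS), whose running time scales with $1/\sqrt\delta$ instead of $1/\delta$.

When the load consists of tokens, every flow has to be rounded. Rabani et al. (1998) bounded the accumulated effect of any rounding of FOS by a quantity called the local divergence, and showed that it is $O(d\log n/\delta)$. Their theory does not cover momentum. Akbari et al. (2015) observed in simulations that rounded SOS leaves a residual imbalance which drops after a switch to FOS. To our knowledge, two questions have remained open. What is the true worst-case discrepancy of diffusion with arbitrary rounding? Can it be reached in the accelerated time?

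We answer both with an idea from learning theory. Ramezani-Kebrya et al. (2024) track the divergence between two runs of stochastic gradient descent on neighboring datasets. They show that persistent momentum can make this divergence large, and they control it with *early momentum*, which is used at the start of training and withdrawn later. Our two runs are the rounded and the unrounded diffusion. They are perturbed on every edge in every round, so the rate at which the momentum is withdrawn becomes decisive.

### 1.1 Main Contributions

In Section 3, we construct graphs on which rounding drives SOS from discrepancy $1$ to $n^{\Omega(1)}$. On these graphs, a single switch to FOS needs $\Omega(\log n/\delta)$ further rounds. We then prove that the local divergence is $O(d\log n/\sqrt\delta)$, both for FOS and for an accelerated scheme with gradually decaying early momentum (SOSEM). No momentum schedule does better in the worst case.

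In Section 4, we turn to randomized rounding. The table compares orders of magnitude, with $\Lambda=\log(Kn)$.

| Scheme | Rounding | Rounds | Discrepancy |
|---|---|---|---|
| FOS (Rabani et al., 1998) | arbitrary | $\Lambda/\delta$ | $d\log n/\delta$ |
| FOS (Theorem 4) | arbitrary | $\Lambda/\delta$ | $d\log n/\sqrt\delta$ |
| SOSEM (Theorem 5) | arbitrary | $\Lambda/\sqrt\delta$ | $d\log n/\sqrt\delta$ |
| SOS (Akbari et al., 2015) | randomized | $\Lambda/\sqrt\delta$ | $d\sqrt{\log n}/\delta^{3/4}$ |
| SOSEM (Theorem 8) | randomized | $\Lambda/\sqrt\delta$ | $(d\log n)^{3/4}$ |

### 1.2 Related Work

For rounded SOS, Elsässer et al. (2006) bound the Euclidean distance from the unrounded process by $O(d\sqrt n/\delta)$. Akbari et al. (2015) remove the factor $\sqrt n$ for a node-based randomized rounding. For FOS, Berenbrink et al. (2015) show that arbitrary rounding can leave discrepancy $\Omega(d\cdot\mathrm{diam})$. They obtain $O(d\sqrt{\log n/\delta})$ under an extra cumulative fairness condition.

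Smaller discrepancies are possible when the algorithm controls the rounding. Randomized rounding of FOS gives $O(\sqrt{d\log n})$ (Sauerwald and Sun, 2012), and randomized balancing over matchings gives $3$ (Berenbrink et al., 2025), both without acceleration. Simulating the unrounded process and storing the cumulative error of each edge gives $O(d)$, also for SOS (Akbari et al., 2012). We do not improve these bounds. Our nodes remember only the previous flow, and our main theorem allows an adversary to round.

Gegenbauer and Jacobi polynomials were used for exact gossip, with increasing momentum, by Berthier et al. (2020). Momentum schedules that decay like ours appear in optimization (Kim and Fessler, 2021) and in neural network training (Chen et al., 2022). Our proofs use two known tools. One is the control of random walk gradients by entropy increments (Erschler and Karlsson, 2010; Benjamini et al., 2015). The other is the $\ell_p$ sector inequality for Markov semigroups (Liskevich and Perelmuter, 1995).

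**Notation:** Vectors are bold, $\mathbf e_v$ is the indicator of node $v$, and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Problem and Assumptions

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ nodes and maximum degree $d$. Orient its edges arbitrarily, and define $B$ by $(B^\top\mathbf x)(u,u')=x(u)-x(u')$. We use the standard lazy diffusion matrix
$$P=I-BB^\top/(2d).$$
It is symmetric and stochastic, its diagonal is at least $1/2$, and its spectrum lies in $[0,1]$. Its second eigenvalue is $1-\delta$. The Laplacian gap is at least $4/(n\cdot\mathrm{diam})$ (Mohar, 1991), so $\delta\ge n^{-3}$. We often use
$$\|B^\top\mathbf f\|_1\le d\|\mathbf f\|_1\le d\sqrt n\,\|\mathbf f\|_2. \tag{2.1}$$

The discrepancy of a load vector is $\mathrm{disc}(\mathbf x)=\max_u x(u)-\min_u x(u)$. The initial load $\mathbf x_0\in\mathbb Z^V$ has mean $\bar x$ and discrepancy at most $K$, where $K\ge1$.

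### 2.1 Diffusion with Momentum

Given $\mu_1,\dots,\mu_T\in[0,1]$ and the initial flow $\mathbf y_0=0$, round $t$ performs
$$\hat{\mathbf y}_t=\mu_t\mathbf y_{t-1}+\frac{1+\mu_t}{2d}B^\top\mathbf x_{t-1},\qquad \mathbf y_t=\hat{\mathbf y}_t+\boldsymbol\xi_t,\qquad \mathbf x_t=\mathbf x_{t-1}-B\mathbf y_t, \tag{2.2}$$
where $\boldsymbol\xi_t$ is the rounding error. FOS has $\mu_t=0$. SOS has the classical optimal momentum
$$\mu_t=\mu^*:=\frac{1-\sqrt{\delta(2-\delta)}}{1+\sqrt{\delta(2-\delta)}}. \tag{SOS}$$

### 2.2 Discrepancy and Local Divergence

Set $q_{-1}=0$ and $q_0=1$, and define the polynomials
$$q_{k+1}(\lambda)=(1+\mu_{T-k})\lambda q_k(\lambda)-\mu_{T-k+1}q_{k-1}(\lambda)\quad(0\le k<T),\qquad R=q_T-\mu_1q_{T-1}. \tag{2.3}$$
The value of $\mu_{T+1}$ is irrelevant. The following is the usual error decomposition, written for time-varying momentum.

**Lemma 1.** *We have $R(1)=1$ and*
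$$\mathbf x_T=R(P)\mathbf x_0-\sum_{k=0}^{T-1}q_k(P)B\boldsymbol\xi_{T-k}.$$

*Proof.* With $\mathbf x_{-1}=\mathbf x_0$, the update (2.2) gives $\mathbf x_t=(1+\mu_t)P\mathbf x_{t-1}-\mu_t\mathbf x_{t-2}-B\boldsymbol\xi_t$. Induction on $k$ yields
$$\mathbf x_T=q_k(P)\mathbf x_{T-k}-\mu_{T-k+1}q_{k-1}(P)\mathbf x_{T-k-1}-\sum_{j<k}q_j(P)B\boldsymbol\xi_{T-j}.$$
Take $k=T$. Constant loads are fixed points, so $R(1)=1$. ∎

Following Rabani et al. (1998), we define the *local divergence* of the schedule by
$$\Psi=\max_v\sum_{k=0}^{T-1}\|B^\top q_k(P)\mathbf e_v\|_1 .$$
If all errors have magnitude at most $1$, then Lemma 1 gives
$$\mathrm{disc}(\mathbf x_T)\le2\sqrt nK\max_{0\le\lambda\le1-\delta}|R(\lambda)|+2\Psi. \tag{2.4}$$

### 2.3 Assumptions on Rounding and Loads

**Assumption 1 (Arbitrary rounding).** Each $y_t(e)$ is the floor or the ceiling of $\hat y_t(e)$. The choice is unrestricted.

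As is usual in the analysis of SOS, loads may become negative. Appendix C shows that if $\bar x\ge4\sqrt n(K+dT)$, then no node ever sends more tokens than it holds. Akbari et al. (2015) need a condition of the same kind.

## 3 Arbitrary Rounding

The direct form of early momentum uses $\mu^*$ for $t_d$ rounds and zero afterwards. We first show that this cannot give acceleration under Assumption 1. We then analyze the gradual form
$$\mu_t=\frac{T-t+1}{T-t+\rho}, \tag{SOSEM}$$
in which $1/(1-\mu_t)$ decreases linearly from about $T/\rho$ to about $1$.

### 3.1 Lower Bounds

**Example 1.** Let $H$ be a cubic graph on $N$ nodes with Laplacian gap at least $c$ and girth at least $c\log N$. Such graphs exist for infinitely many $N$ (Morgenstern, 1994). Fix a node $v$ and let $h=\lfloor\mathrm{girth}/5\rfloor$. For large $N$, the ball of radius $2h+1$ around $v$ is a tree.

Let $M$ and $\ell_0$ be sufficiently large integer constants, and let $\ell_0\le\ell\le N$. Replace one edge outside this tree by a path of length $M\ell$, and every other edge by a path of length $\ell$. As verified in Appendix A, the resulting graph has $d=3$ and
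$$\log n=\Theta(h),\qquad \mathrm{diam}\ge2\ell h,\qquad \delta=\Theta\big((M\ell)^{-2}\big). \tag{3.1}$$

**Theorem 2.** *There is $c>0$ such that the following holds on Example 1 for all large $N$. Run any number $t_d\ge0$ of rounds of SOS, followed by $m\le c\log n/\delta$ rounds of FOS. Then some initial load of discrepancy at most $n^2$ and some rounding give final discrepancy at least $n^c$. If $t_d\ge\ell h$, initial discrepancy $1$ suffices.*

The proof is in Appendix A. It uses bounded eigenfunctions of the tree with nonreal eigenvalues, which momentum amplifies exponentially. Taking $m=0$ and $\ell=\ell_0$ shows that SOS fails on bounded-degree expanders, where FOS guarantees $O(\log n)$.

The next bound applies to every schedule. Its first part is the obstruction of Berenbrink et al. (2015).

**Theorem 3.** *For every graph and schedule, some initial load and rounding keep the discrepancy at $(d-1)\,\mathrm{diam}$ forever. Some initial load of integer discrepancy $K$ has discrepancy at least $K/n$ in all rounds $t<\mathrm{diam}$. For each $\delta$ arising in Example 1 and each $d=3j$ with $j\le N$, there is a graph with these parameters and $\mathrm{diam}=\Omega(\log n/\sqrt\delta)$.*

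*Proof.* Let $u,u'$ be nodes at distance $\mathrm{diam}$. For the load $(d-1)\,\mathrm{dist}(u,\cdot)$, all intended flows lie in $(-1,1)$ and can be rounded to zero. For the load $K\mathbf e_u$, the mean is $K/n$, while $u'$ stays empty before round $\mathrm{diam}$.

For the last claim, replace each node of Example 1 by $j$ copies and each edge by a complete bipartite graph. The new eigenvalues of $I-P$ are $\deg(\cdot)/6\ge1/3$, so $\delta$ is unchanged and (3.1) still holds. ∎

### 3.2 Discrepancy Analysis of SOSEM

We begin without momentum, where the source of the factor $1/\sqrt\delta$ is easiest to see.

**Theorem 4.** *For FOS and every $T$, we have $\Psi\le5d\log n/\sqrt\delta$.*

*Proof.* Let $\mathbf p$ be a probability vector, let $\mathbf p'=P\mathbf p$, and let $\mathrm{Ent}$ denote Shannon entropy. Both $P(u,u')p(u')$ and $P(u,u')p'(u)$ are distributions on pairs. The relative entropy of the first with respect to the second is $\mathrm{Ent}(\mathbf p')-\mathrm{Ent}(\mathbf p)$. The triangle inequality, the bound $1-P(u,u)\le P(u,u)$ and Pinsker's inequality give
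$$\frac{\|B^\top\mathbf p\|_1}{d}=\sum_{u\ne u'}P(u,u')|p(u')-p(u)|\le\sum_{u,u'}P(u,u')|p(u')-p'(u)|\le\sqrt{2(\mathrm{Ent}(\mathbf p')-\mathrm{Ent}(\mathbf p))}.$$

Apply this to $\mathbf p=P^k\mathbf e_v$ for $k<S:=\lceil4\log n/\delta\rceil$. The entropy increments sum to at most $\log n$, so these terms contribute at most $d\sqrt{2S\log n}$. Since $B^\top$ annihilates constants, (2.1) bounds the remaining terms by $d\sqrt n\,e^{-\delta S}/\delta\le d$. ∎

Our main result keeps this bound while accelerating the process.

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Let $\Lambda=\log(Kn)$, and run SOSEM with*
$$\rho\ge C_0\Lambda,\qquad \sqrt{C_0\rho\Lambda/\delta}\le T\le\rho n^2. \tag{3.2}$$
*Then $|R|\le1/(\sqrt nK)$ on $[0,1-\delta]$, and $\Psi\le Cd\log n/\sqrt\delta$. In particular, for $\rho=C_0\Lambda$ and $T=\lceil C_0\Lambda/\sqrt\delta\rceil$, every rounding satisfies*
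$$\mathrm{disc}(\mathbf x_T)\le \frac{Cd\log n}{\sqrt\delta}.$$

With momentum, $q_k(P)\mathbf e_v$ can have negative entries, so the entropy argument does not apply. We will write it approximately as a mixture of heat kernels at nearly real complex times. An $\ell_p$ norm with $p$ close to $1$ then replaces entropy.

Put
$$w(r)=1+r/\rho,\qquad s(r)=rw(r).$$
Substituting $\mu_{T-k}=(k+1)/(k+\rho)$ in (2.3) gives $q_k=w(k)g_k$, where $g_{-1}=0$, $g_0=1$ and
$$(k+\rho+1)g_{k+1}(\lambda)=(2k+\rho+1)\lambda g_k(\lambda)-kg_{k-1}(\lambda). \tag{3.3}$$
These are the Gegenbauer polynomials of parameter $(\rho+1)/2$, normalized by $g_k(1)=1$.

Let $\eta=\rho/2+1$ and $Q=[-\frac1{10},\frac1{10}]^2$, and define
$$\Phi_{r,\psi,\tau}(\lambda)=\exp\big(-re^{i\psi}(1-\lambda)-br^2(1-\lambda^2)\big),\qquad b=\frac{e^{2i\psi}}{4\eta(1+i\tau)}.$$
For $\rho\ge8$ and $(\psi,\tau)\in Q$, we have $|b|\ge1/(4\rho)$ and $|\arg b|\le2|\psi|+|\tau|\le0.3$. Hence
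$$|\Phi_{r,\psi,\tau}(\lambda)|\le e^{-cs(r)(1-\lambda)}\qquad(0\le\lambda\le1). \tag{3.4}$$

**Lemma 6.** *Let $\rho\ge8$, $k\ge1$ and $r\in[k,k+1]$. There is a function $\chi$ on $Q$, independent of $\lambda$, such that*
$$|\chi(\psi,\tau)|\le C\sqrt{r\rho}\,e^{-r\psi^2/3-\rho\tau^2/5}$$
*and, for all $\lambda\in[0,1]$,*
$$\Big|g_k(\lambda)-\int_Q\chi\,\Phi_{r,\psi,\tau}(\lambda)\,d\psi\,d\tau\Big|\le\varepsilon_k:=C(e^{-ck}+e^{-c\rho}).$$

The proof is in Appendix B. Together with (3.4), the lemma gives
$$|g_k(\lambda)|\le Ce^{-cs(k)(1-\lambda)}+\varepsilon_k\qquad(k\ge0). \tag{3.5}$$
Since $w(k)\le s(k)-s(k-1)$ for $k\ge1$, comparison with an integral also gives
$$\sum_{k\ge0}w(k)e^{-as(k)}\le1+1/a\qquad(a>0). \tag{3.6}$$

**Lemma 7.** *Let $\rho\ge8$, $(\psi,\tau)\in Q$ and $\mathbf f_r=\Phi_{r,\psi,\tau}(P)\mathbf e_v$. Then*
$$\int_0^\infty w(r)\|B^\top\mathbf f_r\|_1^2\,dr\le Cd^2\,n^{36(\psi^2+\tau^2)}\log n .$$

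*Proof.* Let $\theta=\max\{(\log n)^{-1/2},3(|\psi|+|\tau|)\}<1$ and $p=1+\theta^2$. For complex $z$, put $J(z)=|z|^{p-2}z$, with $J(0)=0$. We claim that if $|\gamma|\le\arctan\theta$, then
$$\mathrm{Re}\Big[e^{i\gamma}(z_1-z_2)\overline{(J(z_1)-J(z_2))}\Big]\ge\frac{\theta^2}{3}\,\frac{|z_1-z_2|^2}{\max(|z_1|,|z_2|)^{2-p}}, \tag{3.7}$$
where $0/0$ is read as $0$.

At $z\ne0$, the derivative of $J$ in the direction $\Delta=(z/|z|)(\alpha+i\beta)$ is $J'=|z|^{p-2}(z/|z|)(\theta^2\alpha+i\beta)$. Thus
$$W:=\Delta\overline{J'}=|z|^{p-2}\big(\theta^2\alpha^2+\beta^2+i(\theta^2-1)\alpha\beta\big),$$
and $|\mathrm{Im}\,W|\le\mathrm{Re}\,W/(2\theta)$. It follows that
$$\mathrm{Re}(e^{i\gamma}W)\ge\tfrac12\cos\gamma\,\mathrm{Re}\,W\ge\tfrac13\theta^2|z|^{p-2}|\Delta|^2.$$
Integrating along the segment from $z_2$ to $z_1$ proves (3.7). A singularity at zero is integrable because $p>1$.

For an edge $e=(u,u')$, let $M_e=\max(|f_r(u)|,|f_r(u')|)$, and put
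$$D_r=\sum_e|(B^\top\mathbf f_r)(e)|^2M_e^{p-2}.$$
We have $\partial_r\mathbf f_r=-\big(e^{i\psi}(I-P)+2br(I-P^2)\big)\mathbf f_r$. Both coefficients have argument at most $\arctan\theta$ in absolute value. Every symmetric stochastic matrix $Z$ satisfies
$$\sum_u((I-Z)\mathbf f)(u)\overline{J(f(u))}=\sum_{\{u,u'\}}Z(u,u')(f(u)-f(u'))\overline{(J(f(u))-J(f(u')))}.$$
Both $P$ and $P^2$ are at least $1/(2d)$ on edges. Therefore (3.7) gives
$$-\frac{d}{dr}\|\mathbf f_r\|_p^p\ge\frac{\theta^2(1+2|b|r)}{6d}D_r\ge\frac{\theta^2w(r)}{12d}D_r .$$

As $\|\mathbf f_0\|_p=1$, we obtain $\|\mathbf f_r\|_p\le1$ and $\int_0^\infty w(r)D_r\,dr\le12d/\theta^2$. By the Cauchy–Schwarz and Hölder inequalities,
$$\|B^\top\mathbf f_r\|_1^2\le D_r\sum_eM_e^{2-p}\le dD_r\sum_u|f_r(u)|^{2-p}\le d\,n^{2\theta^2}D_r .$$
Finally, $\theta^{-2}\le\log n$ and $n^{2\theta^2}\le e^2n^{36(\psi^2+\tau^2)}$. ∎

*Proof of Theorem 5.* For $k\le T$ we have $w(k)\le2n^2$. By (3.2), each of $T$, $\rho$ and $\delta T^2/\rho$ is at least $C_0\Lambda$. On $[0,1-\delta]$, (3.5) therefore gives
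$$|R|\le2n^2(|g_T|+|g_{T-1}|)\le Cn^2e^{-cC_0\Lambda}\le1/(\sqrt nK)$$
for large $C_0$.

To bound $\Psi$, fix $v$, and let $k_1=\lceil C_1\log n\rceil$ and $S=C_1\log n/\delta$. We first choose $C_1\ge108$ large. We then choose $C_0$ large enough that $\rho\ge16k_1$ and
$$\sqrt n\sum_{k_1\le k<T}w(k)\varepsilon_k\le Cn^{5/2}\big(e^{-ck_1}+n^2\rho e^{-c\rho}\big)\le1. \tag{3.8}$$
We split $\sum_{k<T}w(k)\|B^\top g_k(P)\mathbf e_v\|_1$ into three parts.

*The terms with $k<k_1$.* Write (3.3) as $g_{k+1}=(1+\beta_k)\lambda g_k-\beta_kg_{k-1}$, where $\beta_k=k/(k+\rho+1)\le1/16$. If $g_k(P)\ge g_{k-1}(P)/4\ge0$ entrywise, then laziness gives
$$g_{k+1}(P)\ge(\tfrac12-4\beta_k)g_k(P)\ge g_k(P)/4.$$
By induction, these matrices are nonnegative, and hence doubly stochastic. This part contributes at most $2dk_1$.

*The terms with $k\ge k_1$ and $s(k)>S$.* Replace $\mathbf e_v$ by $\mathbf e_v-\mathbf 1/n$. By (2.1), (3.5), (3.6) and (3.8), the contribution is at most
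$$Cd\sqrt n\,e^{-c\delta S}/\delta+d\le Cd.$$

*The terms with $k\ge k_1$ and $s(k)\le S$.* If there are any, they form an interval $k_1\le k<r_1$ with $s(r_1)\le4S$. Apply Lemma 6 to the eigenvalues of $P$ and average over $r\in[k,k+1]$. By (2.1) and (3.8), the remainders contribute at most $d$. The main terms contribute at most
$$C\int_Q\sqrt\rho\,e^{-\rho\tau^2/5}\,\mathcal I(\psi,\tau)\,d\psi\,d\tau,\qquad \mathcal I=\int_{k_1}^{r_1}w(r)\sqrt r\,e^{-r\psi^2/3}\|B^\top\mathbf f_r\|_1\,dr. \tag{3.9}$$
Cauchy–Schwarz and Lemma 7 give
$$\begin{aligned}\mathcal I&\le Cd\sqrt{\log n}\;n^{18(\psi^2+\tau^2)}e^{-k_1\psi^2/6}\Big(w(r_1)\int_0^{r_1}re^{-r\psi^2/3}dr\Big)^{1/2}\\&\le Cd\sqrt{w(r_1)\log n}\;n^{18\tau^2}\min\{r_1,\psi^{-2}\},\end{aligned}$$
where the second line uses $k_1\ge108\log n$.

Since $\rho\ge180\log n$, the integral of $\sqrt\rho\,e^{-\rho\tau^2/5}n^{18\tau^2}$ over $\tau$ is at most $C$. The integral of $\min\{r_1,\psi^{-2}\}$ over $\psi$ is at most $4\sqrt{r_1}$. Thus (3.9) is at most
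$$Cd\sqrt{s(r_1)\log n}\le Cd\log n/\sqrt\delta.$$
Adding the three parts bounds $\Psi$, and (2.4) bounds the discrepancy. ∎

Theorems 3 and 5 show that $d\log n/\sqrt\delta$ is the correct worst-case order of the discrepancy. For $K=n^5$, they also show that the number of rounds is optimal up to a constant factor.

## 4 Randomized Rounding

We now consider the special case in which the algorithm rounds without bias.

**Assumption 2 (Randomized rounding).** Given the past, the edges are rounded independently, each upward with probability equal to the fractional part of its intended flow.

**Theorem 8.** *Let $\nu=d/d_{\min}$, where $d_{\min}$ is the minimum degree. Under Assumption 2, each of the following holds with probability at least $1-2/n$.*

*(i) For SOS and any fixed $T$,*
$$\|\mathbf x_T-R(P)\mathbf x_0\|_\infty\le C\delta^{-1/4}\sqrt{d\log n}.$$

*(ii) For SOSEM under (3.2),*
$$\mathrm{disc}(\mathbf x_T)\le C\sqrt{d\log n}\,\Big(1+\sqrt{\nu/\rho}\,\log(2/\delta)\Big)^{1/2}\le C(d\log n)^{3/4}.$$

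The proof is in Appendix D. Part (i) has exponent $1/4$ in $1/\delta$, compared with $3/4$ for the rounding of Akbari et al. (2015). Part (ii) shows that early momentum removes this power altogether.

On regular graphs, the choice $\rho=\max\{C_0\Lambda,\log^2(2/\delta)\}$ gives discrepancy $O(\sqrt{d\log n})$. This matches the first-order bound of Sauerwald and Sun (2012), and it increases the accelerated running time by a factor of at most $O(\sqrt{\log n})$.

## 5 Conclusions and Future Work

Under arbitrary rounding, constant momentum can amplify errors by a power of $n$, and a single switch cannot retain the speedup. Early momentum with a gradual decay attains the optimal worst-case discrepancy in the accelerated time.

Our guarantee concerns the final round of a schedule computed from bounds on $K$, $n$ and $\delta$. It remains open whether a schedule without a fixed horizon can do as well. We also do not know whether the local divergence of SOSEM is within a constant factor of that of FOS on each individual graph, or whether a variant can avoid negative loads without a large average load.

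## Appendix

**Content of the appendix.**

- Appendix A verifies Example 1 and proves Theorem 2.
- Appendix B proves Lemma 6.
- Appendix C bounds intermediate loads and flows.
- Appendix D proves Theorem 8.

### A. Proof of Theorem 2

**Parameters of the graph.** The first two claims in (3.1) are immediate. Testing with one full period of a sine on the long path, extended by zero, gives $\delta\le C(M\ell)^{-2}$.

For the reverse bound, let $\mathbf f$ be a real vector with mean $\bar f$ on $V(H)$. The gap of $H$ and Cauchy–Schwarz along the paths give
$$\sum_{u\in V(H)}(f(u)-\bar f)^2\le CM\ell\|B^\top\mathbf f\|_2^2.$$
Comparing every other node with an endpoint of its path then gives $\sum_{u\in V}(f(u)-\bar f)^2\le C(M\ell)^2\|B^\top\mathbf f\|_2^2$. This proves (3.1). In particular, $\ell(1-\mu^*)\le C/M$.

**Preliminaries.** Let $R_{-1}=R_0=1$ and $R_{k+1}=(1+\mu^*)\lambda R_k-\mu^*R_{k-1}$. Without rounding, $k$ rounds of SOS followed by $m$ rounds of FOS apply $P^mR_k(P)$. Lemma 9 with zero errors gives $\|R_k(P)\|_2\le\sqrt2$.

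By Lemma 1, each rounding error enters the final load of a given node with a fixed coefficient. The floor makes the error nonpositive, and the ceiling makes it nonnegative. Hence the adversary can keep that final load on either chosen side of its unrounded value.

The Carne–Varopoulos bound (Carne, 1985) states that $P^j(u,u')\le2\exp(-\mathrm{dist}(u,u')^2/(2j))$. Choose a small constant $\epsilon\le1/16$, and then choose $c$ in the theorem so that $m\le\epsilon\ell^2h$. For small enough $\epsilon$,
$$P^j(u,u')\le n^{-10}\qquad\text{if } j\le m\text{ and }\mathrm{dist}(u,u')\ge\ell h. \tag{A.1}$$

**The case $t_d<\ell h$.** Take $\mathbf x_0=n^2\mathbf e_v$. The vector $R_{t_d}(P)\mathbf x_0$ is supported within distance $\ell h$ of $v$, and its $\ell_1$ norm is at most $\sqrt2\,n^{5/2}$. By (A.1), a node at distance $2\ell h$ has unrounded final load at most $1$. The mean is $n$, so some rounding gives discrepancy at least $n-1$.

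**The case $t_d\ge\ell h$.** Put $k=\ell h$ and
$$\omega=\frac\pi2+\frac i4,\qquad\vartheta=\frac\omega\ell,\qquad\zeta=1-\frac{1-\cos\vartheta}3,\qquad\alpha=3\cos\omega+\tan(\vartheta/2)\sin\omega .$$
We have $|3\cos\omega|=3\sinh(1/4)<0.8$ and $\zeta=1-\omega^2/(6\ell^2)+O(\ell^{-4})$. For large $\ell_0$, it follows that $|\alpha|\le1$ and $e^{-1/\ell^2}\le|\zeta|\le1$.

Let $F_0=1$, $F_1=\alpha/3$ and $2F_{j+1}=\alpha F_j-F_{j-1}$. By induction, $|F_j|\le1$. On each path joining depth $j\le2h$ of the tree to depth $j+1$, give the node at position $a\in\{0,\dots,\ell\}$ the value
$$f=\frac{F_j\sin((\ell-a)\vartheta)+F_{j+1}\sin(a\vartheta)}{\sin\omega}.$$
Set $f=0$ elsewhere. Then $f(v)=1$ and $\|\mathbf f\|_\infty\le2$.

We have $P\mathbf f=\zeta\mathbf f$ at all nodes at distance less than $(2h+1)\ell$ from $v$. Inside a path, this is the sine recurrence. At a branching node of depth $j$, the neighboring values sum to
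$$F_j\,\frac{3\sin(\omega-\vartheta)+\alpha\sin\vartheta}{\sin\omega}=(1+2\cos\vartheta)F_j,$$
as required.

Next, let $z_\pm=1+\sigma_\pm/\ell$ be the roots of $z^2-(1+\mu^*)\zeta z+\mu^*$. The numbers $\sigma_\pm$ solve
$$\sigma^2+\ell(1-\mu^*)\sigma+(1+\mu^*)\ell^2(1-\zeta)(1+\sigma/\ell)=0.$$
As $M,\ell_0\to\infty$, this equation converges uniformly to $\sigma^2+\omega^2/3=0$. Its roots are opposite and have real parts $\pm1/(4\sqrt3)$. For large $M$ and $\ell_0$, we thus have $|z_+|^\ell\ge e^{1/8}$ and $|z_-|\le1$. Both fractions in
$$R_k(\zeta)=\frac{-\sigma_-}{\sigma_+-\sigma_-}z_+^{k+1}+\frac{\sigma_+}{\sigma_+-\sigma_-}z_-^{k+1}$$
are close to $1/2$. Hence $|R_k(\zeta)|\ge e^{h/8}/4-1$.

Let $\mathbf g=R_k(P)\mathbf f$. Then $g(v)=R_k(\zeta)$. The vector $(P-\zeta I)\mathbf g$ vanishes within distance $\ell h$ of $v$ and has $\ell_1$ norm at most $6n$. Using
$$P^m-\zeta^mI=\sum_{j<m}\zeta^{m-1-j}P^j(P-\zeta I),$$
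together with (A.1) and $m\le n^2$, we get
$$|(P^m\mathbf g)(v)|\ge e^{-\epsilon h}(e^{h/8}/4-1)-1=n^{\Omega(1)}.$$
Since $\|\mathbf f\|_\infty\le2$, the real vector $\mathbf a=P^mR_k(P)\mathbf e_v$ satisfies $\|\mathbf a\|_1=n^{\Omega(1)}$. Its entries sum to $1$.

Let $\mathbf x_0$ be the indicator of the positive entries of $\mathbf a$. All intended flows lie in $(-1,1)$, so the adversary can round them to zero for $t_d-k$ rounds. In the remaining rounds it ensures that the final load at $v$ is at least $\langle\mathbf a,\mathbf x_0\rangle\ge\|\mathbf a\|_1/2$. The mean is at most $1$, which proves the theorem after decreasing $c$. ∎

### B. Proof of Lemma 6

We use two classical formulas (Olver et al., 2010, §18.10 and §5.9). Let $U$ have density proportional to $(1-u^2)^{(\rho-1)/2}$ on $[-1,1]$. Laplace's integral states that
$$g_k(\lambda)=\mathbb E\big(\lambda+i\sqrt{1-\lambda^2}\,U\big)^k. \tag{B.1}$$
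Hankel's formula on a vertical line states that $1/\Gamma(a)=\frac1{2\pi i}\int_{\eta-i\infty}^{\eta+i\infty}e^zz^{-a}dz$ for $a>1$. For integers $j\ge0$, it gives
$$\frac{\Gamma(\eta)}{\Gamma(\eta+j)}=\int_{\mathbb R}\frac{\kappa(\tau)\,d\tau}{(\eta(1+i\tau))^j},\qquad\kappa(\tau)=\frac{\Gamma(\eta)\eta^{1-\eta}e^{\eta(1+i\tau)}}{2\pi(1+i\tau)^\eta}.$$
The beta integral gives $\mathbb EU^{2j}/(2j)!=\Gamma(\eta)/(4^jj!\,\Gamma(\eta+j))$. Summing the absolutely convergent series, we obtain for every complex $z$
$$\mathbb Ee^{izU}=\int_{\mathbb R}\kappa(\tau)\exp\Big(-\frac{z^2}{4\eta(1+i\tau)}\Big)d\tau. \tag{B.2}$$

Insert Cauchy's formula $a^k=\frac{k!}{2\pi r^k}\int_{-\pi}^\pi\exp(are^{i\psi}-ik\psi)\,d\psi$ into (B.1). Then apply (B.2) with $z=re^{i\psi}\sqrt{1-\lambda^2}$. This yields the exact identity
$$g_k(\lambda)=\int_{-\pi}^\pi\int_{\mathbb R}\chi\,\Phi_{r,\psi,\tau}(\lambda)\,d\tau\,d\psi,\qquad\chi=\frac{k!}{2\pi r^k}\exp(re^{i\psi}-ik\psi)\,\kappa(\tau).$$
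By Stirling's formula,
$$|\chi|\le C\sqrt{r\rho}\,e^{-r(1-\cos\psi)}(1+\tau^2)^{-\eta/2}.$$
This implies the stated bound on $Q$, and also $\int_Q|\chi|\le C$. It remains to bound the error of restricting the integral to $Q$.

*Suppose $r(1-\lambda^2)\le\rho/10$.* The point $1/(1+i\tau)$ lies on the circle with center $1/2$ and radius $1/2$. Hence $-\mathrm{Re}\,b\le\sin^2\psi/(4\eta)$ for all $\psi$ and $\tau$. Also,
$$1-\lambda\cos\psi\ge(1-\cos\psi)/2\ge\psi^2/\pi^2.$$
Since $4\eta\ge2\rho$, we obtain
$$|\chi\Phi|\le C\sqrt{r\rho}\,(1+\tau^2)^{-\eta/2}e^{-r(1-\lambda\cos\psi)+r\psi^2/20}\le C\sqrt{r\rho}\,(1+\tau^2)^{-\eta/2}e^{-r\psi^2/20}.$$
The integral of this bound outside $Q$ is at most $C(e^{-cr}+e^{-c\rho})$.

*Suppose $r(1-\lambda^2)>\rho/10$.* By (3.4), the integral over $Q$ has modulus at most $Ce^{-c\rho}$. By (B.1) and $k\ge r/2$,
$$|g_k(\lambda)|\le\mathbb E\big(1-(1-\lambda^2)(1-U^2)\big)^{k/2}\le e^{-3k(1-\lambda^2)/8}+\Pr(|U|>\tfrac12)\le Ce^{-c\rho}.$$
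Their difference is therefore at most $Ce^{-c\rho}$. ∎

### C. Intermediate Loads and Flows

**Lemma 9.** *Consider any schedule in $[0,1]$ and any real loads and errors. Let*
$$N_t=\sqrt2\,\|\mathbf x_0-\bar x\mathbf 1\|_2+\sqrt{2d}\sum_{j\le t}\|\boldsymbol\xi_j\|_2.$$
*Then $\|\mathbf x_t-\bar x\mathbf 1\|_2\le N_t$, and no node sends more than $\sqrt2N_t$ in round $t$.*

*Proof.* Subtract the mean, so that $\bar x=0$. Define a norm and an auxiliary flow by
$$\|(\mathbf x,\mathbf z)\|_*^2=\langle\mathbf x,(I+P)\mathbf x\rangle+2d\|\mathbf z\|_2^2,\qquad\mathbf z_t=\mathbf y_t+B^\top\mathbf x_t/(2d).$$
By (2.2), $\mu_t\mathbf z_{t-1}+\boldsymbol\xi_t=\mathbf y_t-B^\top\mathbf x_{t-1}/(2d)$. Expanding the squares and using $B\mathbf y_t=\mathbf x_{t-1}-\mathbf x_t$ gives
$$\|(\mathbf x_t,\mathbf z_t)\|_*^2=2d\|\mathbf y_t\|_2^2+2\langle\mathbf x_t,\mathbf x_{t-1}\rangle=\|(\mathbf x_{t-1},\mu_t\mathbf z_{t-1}+\boldsymbol\xi_t)\|_*^2.$$
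The initial norm is $N_0$, so the triangle inequality gives $\|(\mathbf x_t,\mathbf z_t)\|_*\le N_t$. Consequently $\|\mathbf x_t\|_2\le N_t$ and $\|\mathbf y_t\|_2\le2N_t/\sqrt{2d}$. A node sends at most $\sqrt d\,\|\mathbf y_t\|_2$. ∎

Under Assumption 1, $N_T\le\sqrt n(\sqrt2K+dT)$. Thus $\bar x\ge4\sqrt n(K+dT)$ implies $\bar x-N_T\ge\sqrt2N_T$, which is the claim in Section 2.3.

### D. Proof of Theorem 8

Let $\boldsymbol\varphi_i$ be orthonormal eigenvectors of $P$ orthogonal to $\mathbf 1$, with eigenvalues $1-a_i$, where $\delta\le a_i\le1$. Put
$$V_v=\sum_{k<T}\|B^\top q_k(P)\mathbf e_v\|_2^2=2d\sum_i\varphi_i(v)^2\,a_i\sum_{k<T}q_k(1-a_i)^2.$$
Ordered by round and then by edge, the errors are martingale differences bounded by $1$. Lemma 1, Azuma's inequality and a union bound show that, with probability at least $1-2/n$,
$$\|\mathbf x_T-R(P)\mathbf x_0\|_\infty\le2\max_v\sqrt{V_v\log n}. \tag{D.1}$$

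*Part (i).* For constant $\mu<1$ and $|\lambda|<1$, the variance formula for a second-order autoregression gives
$$\sum_{k\ge0}q_k(\lambda)^2=\frac1{(1-\mu^2)(1-\lambda^2)}.$$
Since $1-(\mu^*)^2\ge\sqrt\delta$, we get $V_v\le2d/\sqrt\delta$. Now apply (D.1).

*Part (ii).* By (3.2), $\sum_{k<T}w(k)^2\varepsilon_k^2\le C$. For $a\in(0,1]$, the inequality $w(k)\le1+\sqrt{s(k)/\rho}$ gives $w(k)e^{-cas(k)}\le C(1+(\rho a)^{-1/2})$. Hence (3.5) and (3.6) yield
$$a\sum_{k<T}q_k(1-a)^2\le C\big(1+(\rho a)^{-1/2}\big). \tag{D.2}$$

We next show that $\sigma:=\sum_{a_i\le a}\varphi_i(v)^2\le C\sqrt{\nu a}$, following Lyons and Oveis Gharan (2018). Assume $\sigma>0$, and let $\mathbf f=\sum_{a_i\le a}\varphi_i(v)\boldsymbol\varphi_i$. Then $\mathbf f$ has mean zero, $f(v)=\|\mathbf f\|_2^2=\sigma\le1$, and $\|B^\top\mathbf f\|_2^2\le2da\sigma$. The set $X=\{f>\sigma/2\}$ has at most $4/\sigma$ nodes.

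If $\sigma d_{\min}\ge8$, then $v$ has at least $d_{\min}/2$ neighbors outside $X$. So $d_{\min}\sigma^2/8\le2da\sigma$, and $\sigma^2\le\sigma\le16\nu a$.

Otherwise, let $j$ be the distance from $v$ to $V\setminus X$. Along a shortest path, the nodes at positions $0,3,6,\dots$ up to $j-2$ have disjoint neighborhoods contained in $X$. Thus $d_{\min}(j-1)/3\le4/\sigma$, and $j\le20/(\sigma d_{\min})$. Cauchy–Schwarz on this path gives $\sigma^2/(4j)\le2da\sigma$, so $\sigma^2\le160\nu a$.

Summing over dyadic ranges of $a_i$ now gives $\sum_i\varphi_i(v)^2a_i^{-1/2}\le C\sqrt\nu\log(2/\delta)$. By (D.2),
$$V_v\le Cd\big(1+\sqrt{\nu/\rho}\,\log(2/\delta)\big).$$
Combine this with (D.1) and the bound on $R$ in Theorem 5. The final inequality of the theorem follows from $\nu\le d$, $\rho\ge\log n$ and $\delta\ge n^{-3}$. ∎

## References

- H. Akbari, P. Berenbrink, and T. Sauerwald. A simple approach for adapting continuous load balancing processes to a discrete setting. *PODC*, 2012.
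- H. Akbari, P. Berenbrink, R. Elsässer, and D. Kaaser. Discrete load balancing in heterogeneous networks with a focus on second-order diffusion. *ICDCS*, 2015. arXiv:1412.7018.
- I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.
- P. Berenbrink, R. Klasing, A. Kosowski, F. Mallmann-Trenn, and P. Uznański. Improved analysis of deterministic load-balancing schemes. *PODC*, 2015. arXiv:1404.4344.
- P. Berenbrink, R. Elsässer, T. Friedetzky, H. Hosseinpour, D. Kaaser, P. Kling, and T. Sauerwald. (Almost) perfect discrete iterative load balancing. arXiv:2510.15473, 2025.
- R. Berthier, F. Bach, and P. Gaillard. Accelerated gossip in networks of given dimension using Jacobi polynomial iterations. *SIAM J. Math. Data Sci.*, 2020.
- T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.*, 1985.
- J. Chen, C. Wolfe, Z. Li, and A. Kyrillidis. Demon: Improved neural network training with momentum decay. *ICASSP*, 2022.
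- G. Cybenko. Dynamic load balancing for distributed memory multiprocessors. *J. Parallel Distrib. Comput.*, 1989.
- R. Elsässer, B. Monien, and S. Schamberger. Distributing unit size workload packages in heterogeneous networks. *J. Graph Algorithms Appl.*, 2006.
- A. Erschler and A. Karlsson. Homomorphisms to $\mathbb R$ constructed from random walks. *Ann. Inst. Fourier*, 2010.
- D. Kim and J. A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.*, 2021.
- V. A. Liskevich and M. A. Perelmuter. Analyticity of submarkovian semigroups. *Proc. Amer. Math. Soc.*, 1995.
- R. Lyons and S. Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. *Int. Math. Res. Not.*, 2018.
- B. Mohar. Eigenvalues, diameter, and mean distance in graphs. *Graphs Combin.*, 1991.
- M. Morgenstern. Existence and explicit constructions of $q+1$ regular Ramanujan graphs for every prime power $q$. *J. Combin. Theory Ser. B*, 1994.
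- S. Muthukrishnan, B. Ghosh, and M. H. Schultz. First- and second-order diffusive methods for rapid, coarse, distributed load balancing. *Theory Comput. Syst.*, 1998.
- F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark, editors. *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.
- Y. Rabani, A. Sinclair, and R. Wanka. Local divergence of Markov chains and the analysis of iterative load-balancing schemes. *FOCS*, 1998.
- A. Ramezani-Kebrya, K. Antonakopoulos, V. Cevher, A. Khisti, and B. Liang. On the generalization of stochastic gradient descent with momentum. *JMLR*, 25, 2024. arXiv:1809.04564.
- T. Sauerwald and H. Sun. Tight bounds for randomized load balancing on arbitrary network topologies. *FOCS*, 2012.
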